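# Almost Everywhere Is Not Enough: A Convex Integration Perspective on Independent Mechanism Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Independent mechanism analysis (IMA) aims to make nonlinear ICA identifiable by requiring the Jacobian of the mixing map to have orthogonal columns. Whether it succeeds has been open since it was proposed. We settle the question for Lipschitz mixing maps, and the answer is negative for every continuously differentiable ground truth in every dimension $d\ge2$. Every $C^1$ nonlinear ICA solution, however entangled, is a uniform limit of solutions that generate exactly the same distribution and have exactly zero IMA contrast. Smooth solutions of this kind have arbitrarily small contrast, so no IMA model is stably identifiable. We also show that the regularity is sharp: a $C^1$ solution with positive contrast is never a limit of $C^1$ solutions with zero contrast. We derive consequences for Gaussian VAEs and for the estimation of smooth IMA models.

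## 1 Introduction

A nonlinear ICA model draws independent sources and passes them through an injective mixing map. The data distribution does not determine the sources, since the map can be composed with any transformation that preserves the source distribution [12, 14]. Independent mechanism analysis [9] breaks this symmetry by asking for orthogonal Jacobian columns. It measures violations with an expected Hadamard gap, the *IMA contrast*. The same quantity appears in the small-noise objective of a variational autoencoder (VAE), and it is a leading explanation of why VAEs disentangle [19, 20].

The evidence for IMA has been mostly positive. The classical spurious solutions have positive contrast under suitable conditions [8, 9], and orthogonal maps are locally identifiable [3]. The counterexamples of [3] require a rotation-invariant data distribution. Identifiability itself is stated as an open problem in [3, 8].

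The contrast is an integral, so it is defined for all maps that are differentiable almost everywhere. In practice it is made small rather than zero. We therefore ask whether zero contrast identifies the sources among Lipschitz maps, and whether small contrast approximately identifies them among smooth maps. Our contributions are:

- We prove that every $C^1$ mixing map can be given zero contrast by a locally bi-Lipschitz, measure-preserving change of the sources that moves each point by at most $\varepsilon$. A smooth change gives contrast at most $\varepsilon$. Bounded Jacobian condition numbers stay bounded (Theorem 1). Both questions therefore have a negative answer for every $C^1$ model.
- We prove that the exact statement fails for $C^1$ changes, and that the approximate one fails if the average contrast is replaced by its supremum (Theorem 2).
- We show that a nonlinear VAE can imitate any rotation of the principal components at arbitrarily small cost in the small-noise limit. We also show that smooth planar IMA models admit no uniformly consistent estimator.

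## 2 Preliminaries

**Nonlinear ICA.** Let $d\ge2$. The sources $s$ take values in a product $\Omega\subseteq\mathbb R^d$ of open intervals. Their law $\mu$ has a continuous positive density $p(s)=\prod_ip_i(s_i)$. A *model* is an injective, locally Lipschitz map $f:\Omega\to\mathbb R^n$ whose Jacobian has rank $d$ almost everywhere. A *$C^1$ model* is continuously differentiable and has rank $d$ everywhere.

A *rearrangement* is a locally bi-Lipschitz homeomorphism $h$ of $\Omega$ that preserves $\mu$. The models $f$ and $f\circ h$ generate the same distribution. When $x=f(s)$, the second model reports the sources $h^{-1}(s)$.

**Independent mechanism analysis.** Let $\mathcal P$ be the set of positive definite $d\times d$ matrices. The local contrast and the distortion of $G\in\mathcal P$ are
$$
c(G)=\frac12\Big(\sum_i\log G_{ii}-\log\det G\Big),\qquad \kappa(G)=\frac{\operatorname{tr}G}{d\,(\det G)^{1/d}} .
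$$
By Hadamard's inequality, $c(G)\ge0$, with equality exactly when $G$ is diagonal. By the AM–GM inequality, $c\le\frac d2\log\kappa$. Bounding $\kappa$ is equivalent to bounding the condition number.

Write $G_f=Df^\top Df$. The IMA contrast [8, 9] is
$$
\mathcal C(f)=\int_\Omega c(G_f)\,d\mu ,
$$
and $f$ is an *IMA model* if $\mathcal C(f)=0$. We write $G[A]=A^\top GA$. For a matrix field $G$ we write $h^*G=(G\circ h)[Dh]$, so that $G_{f\circ h}=h^*G_f$.

**Identifiability.** A rearrangement is *trivial* if it is a permutation composed with a coordinatewise map. There are finitely many of these. An IMA model $f$ is *identifiable* if $\mathcal C(f\circ h)=0$ forces $h$ to be trivial. It is *stably identifiable* if, for $C^1$ rearrangements $h_k$, the condition $\mathcal C(f\circ h_k)\to0$ forces $h_k^{-1}$ to approach the set of trivial maps in probability.

## 3 Related Work

Gresele et al. [9] introduced IMA and gave conditions under which it excludes the Darmois construction and rotated-Gaussian rearrangements. Ghosh et al. [8] extended these results to $n>d$. We show that the excluded solutions are uniform limits of solutions with zero contrast.

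Buchholz et al. [3] proved identifiability for conformal maps. For orthogonal maps they ruled out deformations that are analytic in time and fixed near the boundary, and they conjectured that typical $C^1$ orthogonal maps are identifiable within that class. Simon et al. [21] also argue for identifiability from orthogonality. Our result shows that any such statement needs more than Lipschitz regularity. Allen [1] combines orthogonality with a second condition on the singular values of the Jacobian, which we do not impose.

Local isometries give identifiability [11], and Buchholz and Schölkopf [4] proved an approximate version for near-isometries. Sliwa et al. [22] found IMA to be empirically robust to mild misspecification. By Corollary 1, small contrast and exact fit alone cannot account for this robustness.

Lucas et al. [15] showed that the variational gap of a linear VAE with decoder $W$ is $c(W^\top W+\sigma^2I)$, and that rotating the latent space closes it without changing the likelihood. Proposition 1 uses this rotation. Rolínek et al. [20] and Reizinger et al. [19] connected nonlinear VAEs with orthogonal Jacobians.

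Our exact construction uses convex integration. The lamination hulls and volume-preserving oscillations follow Müller and Šverák [17], and the Baire category argument follows [7, 13]. For a constant metric, Lipschitz maps with orthogonal Jacobian columns and fixed determinant arise in the two-well and three-well problems of elasticity [5, 17]. We need homeomorphisms, for an arbitrary variable metric and in every dimension. The additional ingredient is Lemma 1, which reduces the contrast one pair of coordinates at a time, as joint diagonalization algorithms do [18].

Theorem 2 combines a test-function argument familiar from viscosity solutions [6] with the polarization inequality of Martínez and Ortega-Moreno [16].

## 4 Analysis of the IMA contrast

We first make the contrast small using local rotations. We then replace rotations by shears, which keep the distortion bounded and allow passage to an exact limit. Finally, we show that the limit cannot in general be $C^1$.

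### 4.1 Rotations revisited

For each $G\in\mathcal P$ there is a rotation $R$ such that $G[R]$ is diagonal. A nonlinear model needs a different rotation at each point. Under a uniform prior, we can fill most of $\Omega$ with small balls and rotate each one separately. Each rotation is joined to the identity across a shell of relative thickness $\varepsilon$. The Jacobian there has size $1/\varepsilon$, but the contrast charges only its logarithm.

**Proposition 1.** *Let $\mu$ be uniform on $(0,1)^d$, and let $f$ be a model that is $C^2$ with rank $d$ on the closed cube. For $0<\varepsilon<1/2$ there is a $C^\infty$ rearrangement $h$ with*
$$
\|h-\mathrm{id}\|_\infty\le\varepsilon,\qquad \mathcal C(f\circ h)\le C_f\,\varepsilon\log(1/\varepsilon),\qquad \|D^kh\|_\infty\le C_{d,k}\,\varepsilon^{-\alpha k}\quad(k\ge1),
$$
*where $\alpha$ depends only on $d$.*

The proof is in Appendix A. Small contrast thus requires only polynomially large derivatives. However, the distortion of these maps diverges, so they neither yield an exact solution nor rule out stability under a Lipschitz bound.

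### 4.2 Exact IMA solutions are dense

A *shear direction* is a rank-one matrix $N$ with $N^2=0$. The matrices $I+\tau N$ form a one-parameter group and have determinant one. For $c_1\ge0$, put
$$
\gamma=\frac{2e^{-1-2c_1}}{d^2},\qquad \Lambda(c_1)=24\gamma^{-3/4},\qquad \Psi(G)=\log\kappa(G)+\Lambda(c_1)\,c(G)^{1/4}.
$$
The next lemma finds two *opposite* shears that both reduce the contrast. Alternating rapidly between them moves points very little.

**Lemma 1.** *Let $G\in\mathcal P$ satisfy $0<c(G)\le c_1$. There are a shear direction $N$ and $t>0$ such that both matrices $G_\pm=G[I\pm tN]$ satisfy*
$$
c(G_\pm)\le(1-\gamma/2)\,c(G),\qquad \Psi(G_\pm)\le\Psi(G).
$$

*Proof.* Write $G=D\Gamma D$, where $D$ is diagonal and $\Gamma$ has unit diagonal. Let $r=\Gamma_{ij}$ be an off-diagonal entry of largest absolute value. Changing a sign in $D$ if necessary, we have $0<r<1$. Set
$$
N_0=(e_i+e_j)(e_i-e_j)^\top,\qquad N=D^{-1}N_0D .
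$$
Then $G[I+\tau N]=D\,\Gamma[I+\tau N_0]\,D$. The $(i,j)$ entry of $\Gamma[I+\tau N_0]$ is $r-2\tau^2(1+r)$. Its $i$th and $j$th diagonal entries are $1\pm2\tau(1+r)+2\tau^2(1+r)$, and its other diagonal entries are $1$.

Take $t^2=r/(2+2r)$. At either of $\tau=\pm t$, the two modified diagonal entries are $1+r\pm\sqrt{2r(1+r)}$. Their product is $1-r^2$, and each is at most $1+3\sqrt r$. The determinant is unchanged, so
$$
c(G_\pm)=c(G)+\tfrac12\log(1-r^2)\le c(G)-\tfrac12r^2,\qquad \log\kappa(G_\pm)\le\log\kappa(G)+3\sqrt r. \tag{1}
$$

The eigenvalues $\lambda_l$ of $\Gamma$ sum to $d$. Hence
$$
2c(G)=\sum_l(\lambda_l-1-\log\lambda_l). \tag{2}
$$
Each term is nonnegative, which gives $\lambda_l\ge e^{-1-2c_1}$. Each term is also at most $(\lambda_l-1)^2/\lambda_l$, and $\sum_l(\lambda_l-1)^2=\|\Gamma-I\|_F^2\le d^2r^2$. Therefore $r^2\ge\gamma c(G)$, and (1) gives the first claim.

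For the second claim, concavity of the fourth root gives
$$
c(G)^{1/4}-c(G_\pm)^{1/4}\ge\frac{r^2}{8c(G)^{3/4}}\ge\frac{\gamma^{3/4}}8\sqrt r .
$$
After multiplication by $\Lambda(c_1)$, this cancels the increase $3\sqrt r$ in (1). ∎

**Theorem 1.** *Let $f$ be a $C^1$ model and let $\varepsilon>0$. Each of the following can be achieved by a rearrangement $h$ with $\|h-\mathrm{id}\|_\infty\le\varepsilon$ and $\|f\circ h-f\|_\infty\le\varepsilon$:*

*(a) $\mathcal C(f\circ h)=0$.*

*(b) $\mathcal C(f\circ h)\le\varepsilon$, and $h$ is a $C^1$ diffeomorphism, which is $C^\infty$ if $p$ is.*

*If $\kappa(G_f)\le K$ and $c(G_f)\le c_0$ on $\Omega$, then in both cases $h$ can be taken globally bi-Lipschitz, with*
$$
\kappa(G_{f\circ h})\le(1+\varepsilon)\,K\exp\!\big(\Lambda(c_0)\,c_0^{1/4}\big)\quad\text{almost everywhere}. \tag{3}
$$

*Proof (sketch; complete proof in Appendix B).* A rapidly oscillating divergence-free flow realizes the two shears of Lemma 1 on alternating thin layers. Repeating this at finer scales drives the contrast to zero, while $\Psi$ bounds the distortion. This gives (b). The Baire category theorem then supplies a uniform limit of such maps at which the Jacobians also converge, which gives (a). ∎

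The theorem assumes no orthogonality of $f$. Every distribution generated by a $C^1$ nonlinear ICA model is therefore also generated by an exact IMA model. It also answers both identifiability questions.

**Corollary 1.** *Let $f$ be a $C^1$ model, let $m$ be any $C^1$ rearrangement, and let $\varepsilon>0$. There is an IMA model $g$ that generates the same distribution as $f$ and satisfies*
$$
|g^{-1}(f(s))-m(s)|\le\varepsilon\qquad\text{for all }s\in\Omega .
$$
*The same holds with a $C^1$ model $g$ satisfying $\mathcal C(g)\le\varepsilon$. Consequently, no $C^1$ IMA model is identifiable among locally Lipschitz models, and none is stably identifiable.*

*Proof.* Apply Theorem 1 to $f\circ m^{-1}$ and put $g=f\circ m^{-1}\circ h$. Then $g^{-1}\circ f=h^{-1}\circ m$, which is within $\varepsilon$ of $m$. A nontrivial $m$ always exists: pass to uniform sources by the coordinatewise distribution functions, and twist one ball as in Appendix A. ∎

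For Gaussian sources, $m$ can be any rotation. A bound on the distortion does not restore identifiability if it leaves any slack above that of the true IMA model. Indeed, for a sufficiently small twist $m$, the constant $c_0$ of $f\circ m^{-1}$ is near zero, and the bound (3) is arbitrarily close to $\sup\kappa(G_f)$.

### 4.3 Continuous Jacobians are rigid

The construction relies on the contrast ignoring thin transition layers. The next theorem shows that this is necessary. It assumes no uniform bound on derivatives.

**Theorem 2.** *Let $f$ be a $C^1$ model, and let $h_k$ be $C^1$ rearrangements converging locally uniformly to the identity. Put $b=\liminf_k\sup_\Omega c(G_{f\circ h_k})$. Then*
$$
\sup_\Omega c(G_f)\le b+d\sqrt b .
$$
*In particular, if every $f\circ h_k$ is an IMA model, then so is $f$.*

*Proof (sketch; complete proof in Appendix C).* The Jacobians $Dh_k$ need not converge. However, for a fixed vector $y$, the scalar function $y^\top(h_k-\mathrm{id})$ has almost critical points near every point of $\Omega$. At these points $Dh_k^\top y\to y$, and measure preservation gives $|\det Dh_k|\to1$. The polarization inequality shows that one suitable vector, together with the determinant, detects non-orthogonality. ∎

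Thus, for every $C^1$ model that is not an IMA model, Theorem 1(a) fails for small $\varepsilon$ if $h$ must be $C^1$. Theorem 1(b) fails if the integral in $\mathcal C$ is replaced by a supremum.

## 5 Consequences for smooth models

Both results in this section are proved in Appendix D.

**Gaussian VAEs.** Take the prior $\mu=\mathcal N(0,I)$ and data $x\sim\mathcal N(0,WW^\top+\sigma^2I)$, where $W\in\mathbb R^{n\times d}$ has rank $d$. For a decoder $g$ with noise variance $\sigma^2$, let $\Delta_\sigma(g)$ be the expected true log-density of the data minus the supremum of the expected evidence lower bound (ELBO) over diagonal Gaussian encoders.

For the linear decoder $WR$ with $R$ orthogonal, $\Delta_\sigma=c(R^\top W^\top WR+\sigma^2I)$ [15]. If the singular values of $W$ are distinct, this stays bounded away from zero as $\sigma\to0$ unless $R$ is a signed permutation. An arbitrarily small nonlinear perturbation removes that penalty.

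**Corollary 2.** *For every orthogonal $R$ and $\varepsilon>0$, there is a $C^\infty$ bi-Lipschitz decoder $g$ with $\sup_z|g(z)-WRz|\le\varepsilon$ that reproduces the data distribution exactly for every $\sigma$ and satisfies $\limsup_{\sigma\to0}\Delta_\sigma(g)\le\varepsilon$.*

**Estimation.** In the plane, the instability persists when all competing models are both smooth and exactly orthogonal.

**Corollary 3.** *Let $d=n=2$ and let $\mu$ be uniform on $(0,1)^2$. Let $f$ be an IMA model that is a $C^\infty$ embedding of the closed square, and let $m$ be a compactly supported $C^\infty$ rearrangement. There are $C^\infty$ IMA models $f_k$ of uniformly bounded distortion such that their data distributions converge to that of $f$ in total variation, and $f_k^{-1}\to m\circ f^{-1}$ locally uniformly on $f(\Omega)$.*

At any fixed sample size, $f_k$ becomes indistinguishable from $f$ as $k\to\infty$, while its sources differ by $m$. No estimator of the sources is therefore uniformly consistent over these models, even in an arbitrarily small total variation neighbourhood of the true distribution.

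## 6 Discussion

Zero IMA contrast does not identify the sources among Lipschitz maps, and small contrast does not approximately identify them among smooth maps. Both failures occur at every $C^1$ model. A recovery guarantee for IMA must use additional information, such as bounds on higher derivatives or properties of the training algorithm. Theorem 2 suggests the worst-case contrast as one candidate.

We do not decide the conjecture of [3] that typical orthogonal maps are exactly identifiable within the $C^1$ class. Our exact solutions have discontinuous Jacobians in general, and Theorem 2 shows that a density result like ours cannot hold in that class.

## References

[1] C. Allen. Disentanglement as identifiable pushforward factorisation. arXiv:2410.22559.

[2] K. Astala, T. Iwaniec, and G. Martin. *Elliptic Partial Differential Equations and Quasiconformal Mappings in the Plane*. Princeton University Press, 2009.

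[3] S. Buchholz, M. Besserve, and B. Schölkopf. Function classes for identifiable nonlinear independent component analysis. *NeurIPS*, 2022.

[4] S. Buchholz and B. Schölkopf. Robustness of nonlinear representation learning. *ICML*, 2024.

[5] S. Conti, G. Dolzmann, and B. Kirchheim. Existence of Lipschitz minimizers for the three-well problem in solid-solid phase transitions. *Ann. Inst. H. Poincaré C*, 2007.

[6] M. G. Crandall and P.-L. Lions. Viscosity solutions of Hamilton–Jacobi equations. *Trans. Amer. Math. Soc.*, 1983.

[7] B. Dacorogna and P. Marcellini. General existence theorems for Hamilton–Jacobi equations in the scalar and vectorial cases. *Acta Math.*, 1997.

[8] S. Ghosh, L. Gresele, J. von Kügelgen, M. Besserve, and B. Schölkopf. Independent mechanism analysis and the manifold hypothesis. arXiv:2312.13438.

[9] L. Gresele, J. von Kügelgen, V. Stimper, B. Schölkopf, and M. Besserve. Independent mechanism analysis, a new concept? *NeurIPS*, 2021.

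[10] P. Griffiths and J. Harris. *Principles of Algebraic Geometry*. Wiley, 1978.

[11] D. Horan, E. Richardson, and Y. Weiss. When is unsupervised disentanglement possible? *NeurIPS*, 2021.

[12] A. Hyvärinen and P. Pajunen. Nonlinear independent component analysis: Existence and uniqueness results. *Neural Networks*, 1999.

[13] B. Kirchheim. *Rigidity and Geometry of Microstructures*. Lecture notes, MPI Leipzig, 2003.

[14] F. Locatello et al. Challenging common assumptions in the unsupervised learning of disentangled representations. *ICML*, 2019.

[15] J. Lucas, G. Tucker, R. Grosse, and M. Norouzi. Don't blame the ELBO! A linear VAE perspective on posterior collapse. *NeurIPS*, 2019.

[16] Á. D. Martínez and O. Ortega-Moreno. A solution to the polarization problem. Preprint, 2026.

[17] S. Müller and V. Šverák. Convex integration with constraints and applications to phase transitions and partial differential equations. *J. Eur. Math. Soc.*, 1999.

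[18] D.-T. Pham. Joint approximate diagonalization of positive definite Hermitian matrices. *SIAM J. Matrix Anal. Appl.*, 2001.

[19] P. Reizinger et al. Embrace the gap: VAEs perform independent mechanism analysis. *NeurIPS*, 2022.

[20] M. Rolínek, D. Zietlow, and G. Martius. Variational autoencoders pursue PCA directions (by accident). *CVPR*, 2019.

[21] M. C. Simon, P. Frossard, and C. De Vleeschouwer. Unsupervised disentanglement without compromises: How functional orthogonality enforces identifiability. arXiv:2606.21385.

[22] J. Sliwa, S. Ghosh, V. Stimper, L. Gresele, and B. Schölkopf. Probing the robustness of independent mechanism analysis for representation learning. Preprint, 2022.

## A Local rotations

We prove Proposition 1.

**Packing.** Start with a grid of side $1/\lceil\sqrt d/\varepsilon\rceil$. In each round, inscribe an open ball in every open grid cube that misses all earlier balls, and then refine the grid by an integer factor $M$. Let $u_j$ be the uncovered volume after round $j$, with $u_0=1$. Let $\omega$ be the volume fraction of a ball in its cube.

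In round $j+1$, almost every uncovered point lies in an eligible cube unless it is within one cube diameter of an earlier ball. The balls from round $i$ have total volume at most $u_{i-1}$. Hence
$$
u_{j+1}\le(1-\omega)u_j+C_d\sum_{i=1}^jM^{i-j-1}u_{i-1}.
$$
If $M\ge\max(4,8C_d/\omega)$, induction gives $u_j\le(1-\omega/2)^j$. After $O_d(\log(1/\varepsilon))$ rounds, the uncovered volume is at most $\varepsilon$. Every ball has diameter at most $\varepsilon$ and radius at least $\varepsilon^{\alpha'}$, where $\alpha'$ depends only on $d$.

**Twisting.** Choose a smooth $\chi$ that equals $1$ on $[0,1-\varepsilon]$, vanishes near $1$, and satisfies $|\chi^{(k)}|\le C_k\varepsilon^{-k}$. For a ball with centre $s_0$ and radius $\rho$, choose a skew-symmetric $A$ with $\|A\|\le\pi$ such that $G_f(s_0)[e^A]$ is diagonal. On this ball define
$$
h(s)=s_0+\exp\!\big(\chi(|s-s_0|/\rho)A\big)(s-s_0),
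$$
and let $h$ be the identity outside the balls. This smooth diffeomorphism rotates each sphere about $s_0$, so it preserves volume. It moves points by at most $\varepsilon$, and $|D^kh|\le C_{d,k}\,\rho\,(\varepsilon\rho)^{-k}$ on the ball.

On the inner ball of radius $(1-\varepsilon)\rho$, the matrix $G_{f\circ h}$ is within $O(\varepsilon)$ of $G_f(s_0)[e^A]$, so its contrast is $O(\varepsilon)$. The shells have total volume $O(\varepsilon)$. On them $\kappa=O(\varepsilon^{-2})$, so $c=O(\log(1/\varepsilon))$. The uncovered set contributes $O(\varepsilon)$. Adding the three contributions proves the proposition. ∎

## B Construction of exact solutions

For a bounded open set $O\subset\mathbb R^d$, let $\mathcal D(O)$ be the group of $C^\infty$ volume-preserving diffeomorphisms of $\mathbb R^d$ that equal the identity outside a compact subset of $O$.

### B.1 Realizing shears

**Lemma 2.** *Let $N$ be a shear direction, let $\tau_-<0<\tau_+$, let $O$ be a ball, and let $\delta>0$. There is $\phi\in\mathcal D(O)$ such that:*

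- *everywhere, $D\phi$ is within $\delta$ of the segment $\{I+\tau N:\tau_-\le\tau\le\tau_+\}$;*
- *outside a subset of $O$ of volume at most $\delta|O|$, it is within $\delta$ of an endpoint.*

*Proof.* After an orthogonal change of coordinates and a rescaling of $\tau$, we may assume $N=e_1e_2^\top$. Choose a smooth $1$-periodic function $w$ with mean zero and values in $[\tau_-,\tau_+]$. We may require it to equal $\tau_-$ or $\tau_+$ outside intervals of total length $\delta/3$ per period. Let $w_2$ be periodic with $w_2''=w$. Choose $\chi\in C_c^\infty(O;[0,1])$ equal to $1$ outside a subset of $O$ of volume $\delta|O|/3$.

For large $\lambda$, define
$$
\psi(x)=\lambda^{-2}\chi(x)w_2(\lambda x_2),\qquad v=(\partial_2\psi,-\partial_1\psi,0,\dots,0).
$$
The field $v$ is divergence-free, so its flow $\phi_t$ lies in $\mathcal D(O)$. Uniformly in $x$,
$$
v=O(\lambda^{-1}),\qquad v_2=O(\lambda^{-2}),\qquad Dv=\chi(x)w(\lambda x_2)N+O(\lambda^{-1}).
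$$
Along a trajectory of unit duration, both $x$ and $\lambda x_2$ change by $O(\lambda^{-1})$. Thus $Dv(\phi_t(x))=\chi(x)w(\lambda x_2)N+O(\lambda^{-1})$ for $0\le t\le1$. The variational equation and $N^2=0$ give
$$
D\phi_1(x)=I+\chi(x)w(\lambda x_2)N+O(\lambda^{-1}).
$$
Both claims hold for $\phi=\phi_1$ when $\lambda$ is large. ∎

### B.2 Iterating shears

For an open set $V\subset\mathcal P$, put $V^{(0)}=V$. Define $V^{(k+1)}$ to consist of $V^{(k)}$ and all $G$ such that
$$
G[I+\tau_-N]\in V^{(k)}\quad\text{and}\quad G[I+\tau_+N]\in V^{(k)} \tag{4}
$$
for some shear direction $N$ and some $\tau_-<0<\tau_+$. Let $V^{(\infty)}=\bigcup_kV^{(k)}$. We use three facts.

1. Every $V^{(k)}$ is open, because (4) is an open condition for fixed $N$ and $\tau_\pm$.
2. If (4) holds, then $G[I+\tau N]\in V^{(k+1)}$ for all $\tau\in[\tau_-,\tau_+]$, by the group property of shears.
3. We have $\sup_{V^{(\infty)}}\kappa=\sup_V\kappa$, because along such a segment the trace is convex and the determinant is constant.

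**Lemma 3.** *Let $O$ be bounded and open, let $G:O\to V^{(k)}$ be continuous, and let $\delta>0$. There is $\phi\in\mathcal D(O)$ with $\|\phi-\mathrm{id}\|_\infty\le\delta$ such that $\phi^*G\in V^{(k)}$ throughout $O$, and $\phi^*G\in V$ outside a set of volume at most $\delta$.*

*Proof.* For $k=0$ take the identity. Assume the claim for $k$, and let $G$ take values in $V^{(k+1)}$.

Fix $x\in O$. If $G(x)\in V^{(k)}$, then $G\in V^{(k)}$ on all small balls about $x$. Otherwise, choose $N$ and $\tau_\pm$ satisfying (4) for $G(x)$. By facts 1 and 2 and compactness of the segment, there is $\delta_x>0$ such that, whenever $|y-x|<\delta_x$:

- $G(y)[A]\in V^{(k+1)}$ if $A$ is within $\delta_x$ of the segment $\{I+\tau N:\tau_-\le\tau\le\tau_+\}$;
- $G(y)[A]\in V^{(k)}$ if $A$ is within $\delta_x$ of an endpoint.

By Vitali's covering theorem, finitely many disjoint balls of these two kinds, contained in $O$ and of diameter at most $\delta/2$, cover all but volume $\delta/4$ of $O$. Apply Lemma 2 with a sufficiently small tolerance in each ball of the second kind, and use the identity elsewhere. This gives $\phi_1\in\mathcal D(O)$ that moves points by at most $\delta/2$ and has $\phi_1^*G\in V^{(k+1)}$ on $O$. The open set $O_1=\{\phi_1^*G\in V^{(k)}\}$ omits volume at most $\delta/2$.

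Apply the induction hypothesis to $\phi_1^*G$ on $O_1$ with tolerance $\delta/2$, obtaining $\phi_2\in\mathcal D(O_1)$. Since $(\phi_1\circ\phi_2)^*G=\phi_2^*(\phi_1^*G)$, the map $\phi=\phi_1\circ\phi_2$ has the required properties. ∎

### B.3 Passing to the limit

**Lemma 4.** *Let $B$ be a bounded open box, and let $G:\overline B\to\mathcal P$ be continuous with $c(G)<c_1$ and $\kappa(G)<K_1$. Put $K_2=K_1\exp(\Lambda(c_1)c_1^{1/4})$.*

*(i) There are $\phi_j\in\mathcal D(B)$ with $\kappa(\phi_j^*G)\le K_2$ and $\int_Bc(\phi_j^*G)\to0$.*

*(ii) There is a volume-preserving bi-Lipschitz homeomorphism $\phi$ of $\overline B$, fixing $\partial B$ pointwise, with $c(\phi^*G)=0$ and $\kappa(\phi^*G)\le K_2$ almost everywhere.*

*Proof.* Define the open subsets of $\mathcal P$
$$
V=\{c<c_1,\ \Psi<\log K_2\},\qquad V_\eta=V\cap\{c<\eta\},\qquad U=V^{(\infty)} .
$$
The field $G$ takes values in $V$. By Lemma 1 and induction on $k$, every $H\in V$ with $(1-\gamma/2)^kc(H)<\eta$ belongs to $V_\eta^{(k)}$. Hence $V\subset V_\eta^{(k)}$ for large $k$, and
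$$
U=V_\eta^{(\infty)}\qquad\text{for every }\eta>0. \tag{5}
$$
By fact 3, $\kappa\le K_2$ on $U$. In particular, $c$ is bounded on $U$.

*The space of maps.* Let
$$
X_0=\{\phi\in\mathcal D(B):\ \phi^*G\in U\text{ on }\overline B\}.
$$
This set contains the identity. Each of its elements satisfies $\operatorname{tr}(\phi^*G)\le dK_2\max(\det G)^{1/d}$. As $G$ is uniformly positive definite, this bounds $D\phi$ uniformly. Since $\det D\phi=1$, it also bounds $(D\phi)^{-1}$.

Let $X$ be the closure of $X_0$ in the uniform metric. It is complete. Its elements are uniformly bi-Lipschitz, volume-preserving homeomorphisms of $\overline B$ that fix the boundary.

*Approximation with small contrast.* Fix $\phi\in X_0$ and $\eta>0$. By (5) and compactness, the range of $\phi^*G$ lies in some $V_\eta^{(k)}$. Lemma 3 gives $\psi\in\mathcal D(B)$ with $\|\psi-\mathrm{id}\|_\infty\le\eta$ such that $\phi\circ\psi\in X_0$ and $c((\phi\circ\psi)^*G)<\eta$ outside volume $\eta$. Because $c$ is bounded on $U$, a diagonal argument shows the following for every $\phi\in X$:
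$$
\text{there are }\phi_j\in X_0\text{ with }\phi_j\to\phi\text{ uniformly and }\int_Bc(\phi_j^*G)\to0. \tag{6}
$$
This proves (i).

*Convergence of Jacobians.* Uniform convergence in $X$ implies weak $L^2$ convergence of the Jacobians. Therefore $E(\phi)=\int_B\|D\phi\|_F^2$ is lower semicontinuous on $X$. By the Baire category theorem, a real-valued lower semicontinuous function on a nonempty complete metric space has a point of continuity.

Let $\phi$ be such a point, and take $\phi_j$ from (6). The Jacobians converge weakly and their norms converge, so $D\phi_j\to D\phi$ in $L^2$. Along a subsequence they converge almost everywhere. Thus $\det D\phi=1$ and $\phi_j^*G\to\phi^*G$ almost everywhere. The distortion bound passes to the limit, and Fatou's lemma gives $\int_Bc(\phi^*G)=0$. ∎

### B.4 Proof of Theorem 1

Fix $\eta\in(0,1)$. Write $\Omega$ as a locally finite union of closed cubes $Q$ with disjoint interiors. By subdividing each one finitely many times, we may assume that $Q$ and $f(Q)$ have diameter at most $\varepsilon$, and that each $p_i$ varies by a factor of at most $1+\eta$ on $Q$.

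For a cube $Q$ with centre $a$, define
$$
T_i(s)=\int_{a_i}^{s_i}\frac{p_i(t)}{p_i(a_i)}\,dt .
$$
The map $T$ is a $C^1$ diffeomorphism of $Q$ onto a closed box, and it is $C^\infty$ if $p$ is. It sends $\mu|_Q$ to a multiple of Lebesgue measure. Its Jacobian is diagonal, with entries in $[(1+\eta)^{-1},1+\eta]$. Pulling back by $T$ or $T^{-1}$ therefore preserves $c$ and changes $\kappa$ by a factor of at most $(1+\eta)^4$.

Apply Lemma 4 to $G=G_{f\circ T^{-1}}$, with $c_1$ and $K_1$ chosen for this cube. For part (a), set $h=T^{-1}\circ\phi\circ T$ on $Q$. For part (b), use instead a map $\phi_j$ whose average contrast on the box is at most $\varepsilon$.

These maps preserve $\mu|_Q$ and fix $\partial Q$. By local finiteness they combine into a rearrangement of $\Omega$. In part (b) they equal the identity near $\partial Q$, so the result has the stated smoothness. Each cube is mapped to itself, which gives both uniform bounds. The identity $G_{f\circ h}=T^*(\phi^*G)$, and its analogue for $\phi_j$, give the claims about the contrast.

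Now suppose that $\kappa(G_f)\le K$ and $c(G_f)\le c_0$ on $\Omega$. Take $c_1=c_0+\eta$ and $K_1=(1+\eta)^5K$ in every cube. Then $\kappa(G_{f\circ h})\le(1+\eta)^4K_2$, which gives (3) for small $\eta$.

In this case both $G_f\circ h$ and $h^*G_f$ have uniformly bounded condition numbers, and hence so does $Dh$. Moreover, $|\det Dh|=p/(p\circ h)$ lies between $2^{-d}$ and $2^d$. Thus $Dh$ and its inverse are essentially bounded. As $\Omega$ is convex, $h$ is globally bi-Lipschitz. ∎

## C Rigidity

The next lemma is the real polarization inequality. We include the Euler–Jacobi argument of [16] for completeness.

**Lemma 5.** *For every $G\in\mathcal P$ there is $y\in\mathbb R^d$ with $y^\top G^{-1}y=d$ and $\prod_iy_i^2\ge\prod_iG_{ii}$.*

*Proof.* Put $H=G^{-1}$ and consider the equations $y_i(Hy)_i-1=0$ for $i=1,\dots,d$. In each open orthant, the strictly convex function $\frac12y^\top Hy-\sum_i\log|y_i|$ has a minimizer, which solves them. At any of these solutions $y^\top Hy=d$, and the Jacobian determinant of the system is
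$$
J(y)=\Big(\prod_iy_i\Big)\det\!\big(H+\operatorname{diag}(y_i^{-2})\big)\ne0 .
$$
There are no complex solutions at infinity, since $y_i(Hy)_i=0$ for all $i$ implies $\bar y^\top Hy=0$. By Bézout's theorem, these $2^d$ points are all the solutions.

The Euler–Jacobi theorem [10, Chapter 5] states that if $d$ quadratic equations in $d$ variables have exactly $2^d$ solutions, all simple, then $\sum_yP(y)/J(y)=0$ for every polynomial $P$ of degree at most $d-1$. Take
$$
P(y)=\sum_{i\ne j}G_{ij}\prod_{l\ne i,j}y_l .
$$
At a solution $1/y_i=(Hy)_i$, so $\sum_{i,j}G_{ij}/(y_iy_j)=y^\top Hy=d$. The identity becomes
$$
\sum_y\frac{d-\sum_iG_{ii}/y_i^2}{\det(H+\operatorname{diag}(y_i^{-2}))}=0 .
$$
The denominators are positive, so some solution has $\sum_iG_{ii}/y_i^2\le d$. The AM–GM inequality finishes the proof. ∎

**Proof of Theorem 2.** We first need an inequality in the other direction. Let $H\in\mathcal P$, and let $\lambda\ge1$ be the largest eigenvalue of its correlation matrix. From (2) we get $\frac12(\log\lambda)^2\le2c(H)$. For any $z$ we have $\sum_iz_i^2/H_{ii}\le\lambda z^\top H^{-1}z$. By AM–GM, for $z$ with nonzero entries,
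$$
\frac12\log\frac{\prod_iz_i^2}{\det H}\le c(H)+d\sqrt{c(H)}+\frac d2\log\frac{z^\top H^{-1}z}{d}. \tag{7}
$$

Assume $b<\infty$ and pass to a subsequence attaining the lower limit. Fix $s_0\in\Omega$, put $G=G_f(s_0)$, and take $y$ from Lemma 5. On a fixed closed ball about $s_0$ in $\Omega$, let $s_k$ maximize
$$
s\mapsto y^\top(h_k(s)-s)-|s-s_0|^2 .
$$
Uniform convergence on the ball gives $s_k\to s_0$. For large $k$ the maximum is interior, so
$$
y_k:=Dh_k(s_k)^\top y=y+2(s_k-s_0)\longrightarrow y .
$$

Let $H_k=G_{f\circ h_k}(s_k)$. As $h_k$ is $C^1$ and preserves $\mu$, the identity $|\det Dh_k|=p/(p\circ h_k)$ holds at every point. Since also $h_k(s_k)\to s_0$, we obtain
$$
\det H_k\to\det G,\qquad y_k^\top H_k^{-1}y_k=y^\top G_f(h_k(s_k))^{-1}y\to d .
$$
Apply (7) to $(H_k,y_k)$ and let $k\to\infty$. Together with Lemma 5, this gives
$$
c(G)\le\frac12\log\frac{\prod_iy_i^2}{\det G}\le b+d\sqrt b .
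$$
The point $s_0$ was arbitrary. ∎

## D Proofs for smooth models

### D.1 Proof of Corollary 2

Put $A=WR$. Theorem 1(b), applied to $z\mapsto Az$, gives a smooth bi-Lipschitz rearrangement $h$ such that $g=Ah$ is within $\varepsilon$ of the linear map and $\mathcal C(g)\le\varepsilon$. Since $h$ preserves $\mu$, the data can be written as $x=g(s)+\sigma\xi$ with independent standard Gaussian vectors $s$ and $\xi$. What remains is a special case of the small-noise calculation of [19], which we carry out directly.

Write $G=G_g$, and let $A^+$ be the pseudoinverse of $A$. The diagonal entries of $G$ are bounded above and away from zero. Use the encoder with mean $u=h^{-1}(A^+x)$ and variances $\sigma^2/G_{ii}(u)$. As $\sigma\to0$, we have $u\to s$ almost surely and in $L^2$.

The residual $x-g(u)$ is $\sigma$ times the component of $\xi$ orthogonal to the range of $A$, and $g$ takes values in that range. For a sample $z$ from the encoder, dominated convergence gives
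$$
\sigma^{-2}\,\mathbb E|x-g(z)|^2=(n-d)+\sigma^{-2}\,\mathbb E|g(u)-g(z)|^2\longrightarrow n .
$$
The expected KL divergence from the encoder to the prior is
$$
-d\log\sigma+\tfrac12\mathbb E\sum_i\log G_{ii}(s)+o(1).
$$
The expected true log-density of the data is
$$
-\tfrac n2\log(2\pi\sigma^2)-\tfrac n2+d\log\sigma-\tfrac12\log\det(A^\top A)+o(1).
$$
Subtracting the ELBO from the last expression, we get
$$
\limsup_{\sigma\to0}\Delta_\sigma(g)\le\tfrac12\mathbb E\sum_i\log G_{ii}(s)-\tfrac12\log\det(A^\top A)=\mathcal C(g)+\mathbb E\log|\det Dh(s)| .
$$
The last expectation equals $\mathbb E\log p(s)-\mathbb E\log p(h(s))=0$. ∎

### D.2 Proof of Corollary 3

We use the following standard facts about the Beltrami equation [2, Chapters 3, 5 and 15]. Let $\nu$ be measurable and supported in a fixed disc, with $|\nu|\le q<1$. The principal solution of $\bar\partial\varphi=\nu\,\partial\varphi$ is a quasiconformal homeomorphism of the plane and satisfies the change of variables formula. It is a $C^\infty$ diffeomorphism on every open set where $\nu$ is $C^\infty$. For some $t>2$ and $C$ depending only on $q$ and the disc,
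$$
\|D\varphi-I\|_{L^t}+\|\varphi-\mathrm{id}\|_\infty\le C\|\nu\|_{L^t}. \tag{8}
$$

By Theorem 1(b), there are smooth models $g_k=f\circ m^{-1}\circ h_k$ of uniformly bounded distortion, with $h_k\to\mathrm{id}$ uniformly and $\mathcal C(g_k)\to0$. Let $r_k$ be the cosine of the angle between the two columns of $Dg_k$. Since $c(G_{g_k})=-\frac12\log(1-r_k^2)$, we have $|r_k|\le q<1$ uniformly in $k$, and $r_k\to0$ in $L^2(\mu)$.

Push the diagonal part of $G_{g_k}$ forward by $g_k$ to a smooth metric on $f(\Omega)$. The ratio of its eigenvalues is $(1+|r_k|)/(1-|r_k|)$. Its Beltrami coefficient $\nu_k$ therefore satisfies
$$
|\nu_k\circ g_k|=\frac{|r_k|}{1+\sqrt{1-r_k^2}}\le|r_k| .
$$
Extend $\nu_k$ by zero. The data density $p_x$ is bounded below on $f(\Omega)$, so $\nu_k\to0$ in every $L^t$ with $t<\infty$.

Let $\varphi_k$ be the principal solution for $\nu_k$, and put $f_k=\varphi_k\circ g_k$. By construction, $G_{f_k}$ is a positive scalar multiple of the diagonal part of $G_{g_k}$. Hence $f_k$ is a smooth IMA model whose distortion is at most that of $g_k$. By (8),
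$$
f_k^{-1}=h_k^{-1}\circ m\circ f^{-1}\circ\varphi_k^{-1}\longrightarrow m\circ f^{-1}
$$
locally uniformly on $f(\Omega)$.

Finally, the $L^1$ distance between the data densities of $f_k$ and $f$ is $\|p_x-L_kp_x\|_1$, where $L_ku=(u\circ\varphi_k)\det D\varphi_k$. Each $L_k$ is an isometry of $L^1$. By (8), $L_ku\to u$ in $L^1$ for continuous compactly supported $u$. These functions are dense in $L^1$, so $L_kp_x\to p_x$. ∎
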